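# Deterministic Approximation of the Sliced-Wasserstein Distance Without Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced-Wasserstein distance (SW) can be approximated without sampling by replacing the projections of each distribution with a single Gaussian. The known guarantee for this method requires weakly dependent coordinates, and the method can fail otherwise. We remove this requirement. We keep $k$ well-chosen coordinates of the projection direction and treat the others as Gaussian noise, which is always at least as accurate as the single Gaussian. For arbitrary distributions on $[-1,1]^d$, the error on $\mathbf{SW}_2^2$ is at most $C\log\log k/k$, in every dimension. Under a moment bound of order $q>2$, the rate is $k^{-1+1/q}(\log k)^{-1/2}$. We prove that both rates are optimal for this family of approximations, including the logarithms. For bounded data and any fixed accuracy, we also obtain a deterministic algorithm whose cost is linear in the size of the data.

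## 1 Introduction

The Sliced-Wasserstein distance [1] compares two distributions on $\mathbb R^d$ by averaging a transport cost over their one-dimensional projections. Each cost is easy to evaluate, but the average is an integral in dimension $d$ and is usually estimated by sampling directions.

Nadjahi, Durmus, Jacob, Badeau and Şimşekli [2] proposed a deterministic alternative. Typical projections of many high-dimensional vectors are nearly Gaussian [3, 4], so they replace all projections of a distribution by one Gaussian law. Their main theorem bounds the error by means of an inequality of Reeves [5], and gives the rate $d^{-1/8}$ under weak dependence. They point out that real data may violate this condition.

The method has since been extended to nonlinear slices [6], and Gaussian approximations have been used as control variates [7]. Rates of order $1/d$, up to a logarithm, are known for typical projections in the Kolmogorov or $\mathbf W_1$ distance, under correlation conditions [8] or log-concavity [9]. Gaussian scale mixtures accommodate a norm that does not concentrate [10, 11], and a random shift accommodates a nonzero mean [12]. These limit theorems all need the inner product of two independent samples to concentrate. That excludes, for instance, data made of a few distant clusters.

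In this paper we make no assumption on dependence. We average the projected distributions over all but $k$ coordinates of the direction, and we determine the exact order of the worst-case error when these coordinates are chosen well. For bounded data, the error on the *squared* distance is nearly $1/k$. The gain over $k^{-1/2}$ comes from a cancellation of first-order terms, which we establish even for distributions with atoms or disconnected supports.

The proof has three steps. We first write the error as an integral of Jensen gaps of distribution functions. We then contract the data along at most $k$ directions, so that the conditional variances of these functions are no larger, up to a constant, than those of a sample of size $k$. Finally, we use Gaussian isoperimetry to control the extreme quantiles, which determine the logarithmic factors.

Several ingredients come from earlier work. The contraction is a constrained version of the Forster–Tyler normalization [13, 14]. Sohler and Woodruff [15] summarize a point by its projection on a greedily built subspace and its distance to that subspace. Dimension reduction for suprema of Gaussian processes is studied in [16, 17, 18], and is combined with quadrature in [16]. Our lower bound for bounded data is modelled on the rate $\log\log n/n$ found by Bobkov and Ledoux [19] for Gaussian samples.

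## 2 Background

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^d$, and $Z$ is an independent standard Gaussian variable with density $\varphi$ and distribution function $\Phi$. The orthogonal projections on a subspace $V$ and on its complement are $P_V$ and $P_V^\perp$. Unless stated otherwise, constants $c,C>0$ depend only on their subscripts.

### 2.1 Optimal transport distances

For laws on $\mathbb R$ with quantile functions $Q_1,Q_2$, we have $\mathbf W_2^2=\int_0^1(Q_1-Q_2)^2$. Let $\xi_g$ be the image of a measure $\xi$ under $x\mapsto\langle g,x\rangle$. Then $\mathbf{SW}_2^2(\mu,\nu)$ is the average of $\mathbf W_2^2(\mu_\theta,\nu_\theta)$ over the unit sphere. By homogeneity [2, Proposition 1],
$$\mathbf{SW}_2^2(\mu,\nu)=d^{-1}\,\mathbb E\,\mathbf W_2^2(\mu_G,\nu_G).\tag{1}$$

### 2.2 Central limit theorems for random projections

For $X,X'$ independent with law $\xi\in\mathcal P_2(\mathbb R^d)$, set $\mathtt m_2=\mathbb E|X|^2$, $\alpha=\mathbb E\big||X|^2-\mathtt m_2\big|$, $\beta_p=(\mathbb E|\langle X,X'\rangle|^p)^{1/p}$, and
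$$\Xi_d(\xi)=d^{-1}\{\alpha+(\mathtt m_2\beta_1)^{1/2}+\mathtt m_2^{1/5}\beta_2^{4/5}\}.$$
The Gaussian approximation of SW is $\mathbf D(\mu,\nu)=d^{-1/2}|\mathtt m_2(\mu)^{1/2}-\mathtt m_2(\nu)^{1/2}|$. Theorem 1 of [2] states that
$$|\mathbf{SW}_2(\mu,\nu)-\mathbf D(\mu,\nu)|\le C\big(\Xi_d(\mu)+\Xi_d(\nu)\big)^{1/2}.\tag{2}$$

No sharper analysis can make this error small for all data. If $\mu$ and $\nu$ are uniform on $\{\pm\sqrt d\,e_1\}$ and $\{\pm\sqrt d\,e_2\}$, then $\mathbf D=0$, whereas $\mathbf{SW}_2^2=2-4/\pi$ for every $d\ge2$.

## 3 Approximate Sliced-Wasserstein distance based on conditioning of random projections

We define the approximation, give its optimal worst-case error, and then study subspaces that are known or easy to compute. All proofs are in the appendix.

### 3.1 Sliced-Wasserstein distance with conditioned projections

For a subspace $V\subset\mathbb R^d$, define
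$$\xi_g^V=\int\mathrm N\big(\langle g,P_Vx\rangle,\,|P_V^\perp x|^2\big)\,d\xi(x),\qquad \widehat{\mathbf{SW}}_V^2(\mu,\nu)=d^{-1}\,\mathbb E\,\mathbf W_2^2(\mu_G^V,\nu_G^V).\tag{3}$$
The expectation is an integral in dimension $\dim V$. A data point enters only through $P_Vx$ and $|x|$.

**Proposition 1.** *For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and subspaces $V\subset V'$,*
$$\mathbf D\le\widehat{\mathbf{SW}}_V\le\widehat{\mathbf{SW}}_{V'}\le\mathbf{SW}_2.$$

Thus every choice of $V$ is at least as accurate as $\mathbf D$. As in [2], one may first center the distributions and add back the exact contribution of their means.

The next result selects the subspace. We call a symmetric matrix $A$ a *$V$-contraction* if $0\preceq A\preceq I$ and $A$ is the identity on $V^\perp$.

**Proposition 2.** *Let $\xi$ be a finite measure with $\int\log(1+|x|)\,d\xi<\infty$, and let $k\ge1$ and $\varepsilon>0$. There are a subspace $V$ with $\dim V\le k$ and a $V$-contraction $A$ such that*
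$$\int\frac{(Ax)(Ax)^\top}{|Ax|^2+\varepsilon^2}\,d\xi(x)\preceq\frac{\xi(\mathbb R^d)}{k+1}\,I.$$

### 3.2 Error analysis under arbitrary dependence

Let $M_q$ be the larger of the norms of $x\mapsto|x|$ in $L^q(\mu)$ and $L^q(\nu)$. For integers $k\ge3$, set
$$\rho_2(k)=1,\qquad \rho_q(k)=\frac{k^{-1+1/q}}{\sqrt{\log k}}\quad(2<q<\infty),\qquad \rho_\infty(k)=\frac{\log\log k}{k}.$$
Our main result is the following.

**Theorem 1.** *Let $q\in(2,\infty]$, $d\ge1$ and $k\ge3$. For any probability measures $\mu,\nu$ on $\mathbb R^d$ with $M_q<\infty$, there is a subspace $V$ with $\dim V\le k$ such that*
$$0\le\mathbf{SW}_2^2(\mu,\nu)-\widehat{\mathbf{SW}}_V^2(\mu,\nu)\le C_q\,\frac{M_q^2}{d}\,\rho_q(k).\tag{4}$$

If every coordinate has $L^q$ norm at most one, then $M_q^2\le d$. In particular, the fourth moments required by the weak dependence condition of [2] give an error $O(k^{-3/4})$ on their own, with no decay of covariances.

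If $e$ denotes the right side of (4), the error on the distance itself is at most $\min\{\sqrt e,\ e/\mathbf{SW}_2\}$. The next theorem shows that (4) cannot be improved and that $q>2$ is necessary for a uniform rate.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For $q\in[2,\infty]$, $k\ge3$ and $d\ge Ck$, there are finitely supported $\mu,\nu$ with $M_q=1$ such that every subspace $V$ with $\dim V\le k$ satisfies*
$$\mathbf{SW}_2^2(\mu,\nu)-\widehat{\mathbf{SW}}_V^2(\mu,\nu)\ge c\,\rho_q(k)/d.$$

### 3.3 Error analysis for a prescribed subspace

Given $V$, write $y=P_V^\perp x$ and define
$$\Upsilon_V(\xi)=d^{-1}\inf\Big\{R^2\lambda\log(e/\lambda)+\int|y|^2\,d(\xi-\xi')\Big\}.$$
The infimum is over $R>0$, $\lambda\in(0,1]$ and measures $0\le\xi'\le\xi$ supported in $\{|x|\le R\}$ such that $\int_{\{y\ne0\}}|y|^{-2}yy^\top d\xi'\preceq\lambda I$.

**Theorem 3.** *For all $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and every subspace $V$,*
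$$0\le\mathbf{SW}_2(\mu,\nu)-\widehat{\mathbf{SW}}_V(\mu,\nu)\le C\big(\Upsilon_V(\mu)+\Upsilon_V(\nu)\big)^{1/2}.$$
*The case $V=\{0\}$ implies (2).*

This covers factor models, whose coordinates can be strongly correlated. Following [2], call a sequence $(T_i)$ of centered, identically distributed variables *weakly dependent* if $|\mathrm{Cov}(T_i,T_j)|+|\mathrm{Cov}(T_i^2,T_j^2)|$ is bounded by a summable function of $|i-j|$.

**Corollary 1.** *Let $d\ge2$. Suppose that each of $\mu,\nu$ is the law of a vector $S+\zeta\,(T_1,\dots,T_d)$, where $S\in V$, $|S|\le K\sqrt d$, $|\zeta|\le K$, and $(T_i)$ is weakly dependent. The joint law of $S,\zeta,T$ is otherwise arbitrary. Then*
$$\mathbf{SW}_2-\widehat{\mathbf{SW}}_V\le C'\sqrt{(\dim V+\log d)/d},$$
*where $C'$ depends only on $K$ and on the laws of the two sequences.*

When no subspace is given, one can be computed at the price of logarithmic factors in its dimension. We count real arithmetic and rounding at unit cost, and singular value decompositions as in [20].

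**Corollary 2.** *Let $\mu,\nu$ each be supported on $n$ points of norm at most $R$, and let $\delta\in(0,1/2)$. A deterministic algorithm computes $\mathbf{SW}_2^2(\mu,\nu)$ within $\delta R^2/d$ using at most*
$$nd\,\delta^{-C}+n\exp\big(C\delta^{-1}\log^3(1/\delta)\big)$$
*operations.*

For fixed accuracy, this is the $O(nd)$ cost of the Gaussian approximation, now for arbitrary bounded data.

## 4 Conclusion

Conditioning on a few coordinates of the direction removes the need for weak dependence in the deterministic approximation of SW. We found the exact worst-case order of the resulting error for every moment exponent $q\in[2,\infty]$.

The contribution is theoretical, and we report no experiments. Our quadrature is exponential in $\dim V$, so it does not compete with Monte Carlo at high accuracy on unstructured data. Theorem 2 concerns the family (3) and is not a lower bound for all algorithms. Faster quadrature and slices of higher dimension are natural next questions.

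## A Results used in the proofs

**Convexity** [21, Theorem 4.8]. For mixtures with common weights,
$$\mathbf W_2^2\Big(\int\xi_a\,d\pi(a),\int\xi_a'\,d\pi(a)\Big)\le\int\mathbf W_2^2(\xi_a,\xi_a')\,d\pi(a).$$
In particular, convolution with a common law does not increase $\mathbf W_2$.

**Mehler's formula.** Let $(H_l)$ be the orthonormal Hermite polynomials. If $\zeta,\zeta'$ are jointly Gaussian and standard with correlation $\varrho$, then $\mathbb E H_l(\zeta)H_{l'}(\zeta')=\varrho^l\mathbf 1_{l=l'}$.

**Gaussian isoperimetry** [22]. If a Borel set has standard Gaussian measure $\Phi(-b)$, its $\delta$-neighborhood has measure at least $\Phi(-b+\delta)$. We use this together with
$$\Phi(-b+\delta)=\int_b^\infty\varphi(z-\delta)\,dz\ge e^{\delta b-\delta^2/2}\,\Phi(-b).$$

**Frequent Directions** [20, Claim 1 and Section 2.1]. Given $w_1,\dots,w_n\in\mathbb R^d$ and $\eta\in(0,1]$, let $H=\sum_iw_iw_i^\top$. In $O(nd\eta^{-2})$ operations one can deterministically compute, in factored form, a matrix $\tilde H$ of rank at most $\lceil1/\eta\rceil$ with $0\preceq\tilde H\preceq H\preceq\tilde H+\eta\,\mathrm{Tr}(H)I$.

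## B Postponed proofs for Section 3

### B.1 Proof of Proposition 1

By (3), $\xi_G^V=\mathbb E[\xi_G\mid P_VG]$. The tower property, convexity and (1) give the last two inequalities. The law $\xi_G^{\{0\}}$ is that of $|X|Z$ with $X\sim\xi$, and its second moment is $\mathtt m_2(\xi)$. The reverse triangle inequality in $L^2$ then gives $\mathbf D\le\widehat{\mathbf{SW}}_{\{0\}}\le\widehat{\mathbf{SW}}_V$. ∎

### B.2 Proof of Proposition 2

We may assume that $\xi$ is a probability measure. On $\{0\prec\Sigma\preceq I\}$, consider
$$J(\Sigma)=\log\det\Sigma-(k+1)\int\log(x^\top\Sigma x+\varepsilon^2)\,d\xi.$$
This function is continuous and tends to $-\infty$ as the least eigenvalue of $\Sigma$ tends to zero. It therefore has a maximizer $\Sigma$.

Let $A=\Sigma^{1/2}$, let $V$ be the range of $I-\Sigma$, and let $H$ be the integral in the statement. Then $A$ is a $V$-contraction. For symmetric $M$, the derivative of $J$ in the direction $AMA$ is $\mathrm{Tr}\,M-(k+1)\mathrm{Tr}(MH)$.

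The choice $M=-ww^\top$ is feasible for every $w$, so $H\preceq I/(k+1)$. The choice $M=P_V$ is also feasible, since it only increases eigenvalues smaller than one. Hence $\dim V\le(k+1)\mathrm{Tr}\,H<k+1$. ∎

### B.3 An integral formula for the error

We identify laws on $\mathbb R$ with their distribution functions. Let $F_1,F_2$ be random distribution functions with $\mathbb E\int t^2dF_i<\infty$. For a $\sigma$-field $\mathcal F$, put $\bar F_i=\mathbb E[F_i\mid\mathcal F]$ and
$$\kappa_i(u,t)=\tfrac12\Big(\mathbb E\big[|F_i(t)-u|\,\big|\,\mathcal F\big]-|\bar F_i(t)-u|\Big),$$
$$B_i(u)=\int\kappa_i(u,t)\,dt,\qquad \mathcal B_{ii'}=\mathbb E\int B_i(\bar F_{i'}(t'))\,dt'.$$
The following identity is a form of Hoeffding's covariance formula.

**Lemma 1.** *We have*
$$\mathbb E\mathbf W_2^2(F_1,F_2)-\mathbb E\mathbf W_2^2(\bar F_1,\bar F_2)=\iint\Big(\mathbb E|F_1(t)-F_2(t')|-\mathbb E|\bar F_1(t)-\bar F_2(t')|\Big)dt\,dt',\tag{S1}$$
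*with a nonnegative integrand. This quantity is at most $2\sum_{i,i'}\mathcal B_{ii'}$. Moreover, $\mathbb E\mathbf W_2^2(F_i,\bar F_i)=2\mathcal B_{ii}$.*

*Proof.* Nonnegativity is Jensen's inequality. For laws on $[-T,T]$,
$$\int_0^1(T-Q_1)(T-Q_2)=\iint_{[-T,T]^2}\min\{F_1(t),F_2(t')\}\,dt\,dt'.$$
Since $2\min(a,b)=a+b-|a-b|$, the difference $\mathbf W_2^2(F_1,F_2)-\iint_{[-T,T]^2}|F_1(t)-F_2(t')|$ is affine in $(F_1,F_2)$. Its expectation is thus unchanged by conditioning. Apply this to the laws clipped to $[-T,T]$, and let $T\to\infty$. Monotone convergence gives (S1).

Applied to the pair $(F_i,\bar F_{i'})$, the identity reads
$$\|Q_i-\bar Q_{i'}\|^2=\|\bar Q_i-\bar Q_{i'}\|^2+2\mathcal B_{ii'}$$
in $L^2(\Omega\times(0,1))$. Both remaining claims follow, because
$$\sum_{i,i'}\|Q_i-\bar Q_{i'}\|^2-\|Q_1-Q_2\|^2-\|\bar Q_1-\bar Q_2\|^2=\|Q_1+Q_2-\bar Q_1-\bar Q_2\|^2\ge0.\qquad∎$$

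Now fix a $V$-contraction $A$ and $\varepsilon>0$. Write $G=(I-A^2)^{1/2}G_1+AG_2$, with $G_1,G_2$ independent standard Gaussian vectors. Take $\mathcal F=\sigma(G_1)$, and let $F_1,F_2$ be the laws $\mu_G,\nu_G$ convolved with $\mathrm N(0,\varepsilon^2)$.

The vector $P_V^\perp G=P_V^\perp G_2$ is independent of $(G_1,P_VG)$, so $\mathbb E[\xi_G\mid G_1]=\mathbb E[\xi_G^V\mid G_1]$. Convexity gives $\mathbb E\mathbf W_2^2(\bar F_1,\bar F_2)\le d\,\widehat{\mathbf{SW}}_V^2$. The convolution moves each law by at most $\varepsilon$, and $\sqrt d\,\mathbf{SW}_2\le2M_2$. Therefore
$$d\big(\mathbf{SW}_2^2-\widehat{\mathbf{SW}}_V^2\big)\le2\sum_{i,i'}\mathcal B_{ii'}+8\varepsilon M_2.\tag{S2}$$

### B.4 Estimates for one distribution

Keep $A,\varepsilon,G_1,G_2$ as above, and write $\mathbb E_1$ for expectation given $G_1$. Let $\xi$ be a probability measure with $|x|^2+\varepsilon^2\le1$ on its support, and let $F,\bar F,\kappa,B$ be the associated objects. Set
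$$Y_x=\langle G,x\rangle+\varepsilon Z,\qquad b(x)=(I-A^2)^{1/2}x,\qquad a(x)=\langle G_1,b(x)\rangle,$$
$$s(x)=(|Ax|^2+\varepsilon^2)^{1/2},\qquad \hat x=Ax/s(x),\qquad z=(t-a(x))/s(x).$$
Then $|b|^2+s^2\le1$, and $Y_x$ has law $\mathrm N(a,s^2)$ given $G_1$. Thus $\bar F(t)=\int\Phi(z)\,d\xi$, with positive density $f(t)=\int s^{-1}\varphi(z)\,d\xi$.

We assume that, for some $\lambda>0$ and some nonrandom weight $\omega\ge1$ that is finite $\xi$-almost everywhere,
$$\int\omega(x)\,\hat x\hat x^\top d\xi\preceq\lambda I.\tag{S3}$$
Define
$$D=F-\bar F,\qquad v(t)=\int\omega^{-1/2}\,\Phi(z)\Phi(-z)\,d\xi,\qquad \ell=v/f.$$
Concavity, differentiation and the bound $\Phi(z)\Phi(-z)\le C\varphi(z)/(1+|z|)$ give, respectively,
$$v\le\bar F(1-\bar F),\qquad |v'|\le f,\qquad \ell\le C.\tag{S4}$$

Write $\operatorname{logit}u=\log(u/(1-u))$, and define $t_h$ by $\operatorname{logit}\bar F(t_h)=h$. For $m\in\mathbb Z$, set
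$$\Delta_m=t_{m+1}-t_m,\qquad \ell_m=\sup_{[t_m,t_{m+1}]}\ell,\qquad B_m^*=\sup_{\operatorname{logit}u\in[m,m+1]}B(u).$$
Each $a(x)$ is 1-Lipschitz in $G_1$, and hence so is each $t_h$. Changing the sign of $G_1$ reflects both $t$ and $h$. It therefore suffices to estimate $\Delta_m$ and $\ell$ in the upper tail.

**Lemma 2.** *For a Borel set $S$ and an interval $J$, let $p_x=\mathbb P(Y_x\in J\mid G_1)$. Then*
$$\mathrm{Var}\Big(\int_S\mathbb P(Y_x\in J\mid G)\,d\xi\ \Big|\ G_1\Big)\le\lambda\int_S\omega^{-1}p_x(1-p_x)\,d\xi.$$
*In particular, $\mathbb E_1D(t)^2\le\lambda v(t)$ and $\mathbb E_1(D(t)-D(t'))^2\le\lambda|\bar F(t)-\bar F(t')|$.*

*Proof.* Given $G_1$, expand $\mathbf 1_{Y_x\in J}=\sum_lc_l(x)H_l((Y_x-a)/s)$, so that $\sum_{l\ge1}c_l^2=p_x(1-p_x)$. Use independent copies of $Z$ for two points $x,x'$. The standardized variables then have correlation $\langle\hat x,\hat x'\rangle$. By Mehler's formula, the variance equals
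$$\sum_{l\ge1}\Big|\int_Sc_l(x)\,\hat x^{\otimes l}\,d\xi\Big|^2.$$
Cauchy–Schwarz and (S3) give $|\int\psi\,\hat x\,d\xi|^2\le\lambda\int\omega^{-1}\psi^2d\xi$ for every scalar function $\psi$. Apply this to each coordinate of $\mathbf 1_Sc_l\,\hat x^{\otimes(l-1)}$, use $|\hat x|\le1$, and sum. ∎

**Lemma 3.** *For every $m\in\mathbb Z$,*
$$B_m^*\le C\lambda\sum_{m'}e^{-|m-m'|}(\Delta_{m'}+\ell_{m'}).\tag{S5}$$
*For $0<\tau\le1/2$ and $h_0=\operatorname{logit}u$,*
$$B(u)\le4\lambda^{1-\tau}e^{-\tau|h_0|}\int\big(e^{|h-h_0|}-1\big)^{\tau-1}\ell(t_h)\,dh.\tag{S6}$$

*Proof.* Let $t=t_h$ with $h\ne h_0$. Put $w=\bar F(t)$, $\gamma=|w-u|$ and $\chi=\min\{w(1-u),u(1-w)\}$. Then
$$\gamma=\chi\big(e^{|h-h_0|}-1\big),\qquad \chi\le w(1-w),\qquad \chi\le u(1-u)\le e^{-|h_0|}.$$
If $w<u$, then $\kappa(u,t)=\mathbb E_1(F(t)-u)_+$. Since $F(t)\le1$,
$$(F(t)-u)_+\le\frac{1-u}{1-w}\,|D(t)|\,\mathbf 1_{|D(t)|\ge\gamma}.$$
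The case $w>u$ is symmetric. In both cases the prefactor is $\chi/(w(1-w))$.

Split $D(t)=D'+D''$, where $D'$ is the contribution of $\{\omega\le\lambda/\gamma\}$. We have $|D|\mathbf 1_{|D|\ge\gamma}\le2|D'|+4D''^2/\gamma$. A variable in $[0,1]$ with mean $p$ has mean absolute deviation at most $2p(1-p)$. Using this for $D'$ and Lemma 2 for $D''$, we get
$$\mathbb E_1|D|\mathbf 1_{|D|\ge\gamma}\le4\int\Phi(z)\Phi(-z)\min\Big\{1,\frac{\lambda}{\omega\gamma}\Big\}d\xi.$$
Consequently, for $0\le\tau\le1/2$,
$$\kappa(u,t)\le\frac{4\chi}{w(1-w)}\Big(\frac\lambda\gamma\Big)^{1-\tau}v(t).\tag{S7}$$
Since $v\,dt=\ell\,dw=\ell\,w(1-w)\,dh$, integration gives (S6).

For (S5), let $v_0=v(t_{h_0})>0$. By (S4), $|v(t)-v_0|\le\gamma$. Where $\gamma>v_0/2$, we have $v(t)\le3\gamma$. There, (S7) with $\tau=0$ and (S4) give
$$\kappa(u,t)\le4\lambda\min\big\{3,\ (e^{|h-h_0|}-1)^{-1}\big\}\le C\lambda e^{-|h-h_0|}.$$
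This region produces the terms $\Delta_{m'}$.

Where $\gamma\le v_0/2$, we have $|h-h_0|\le\log3$, because $v_0\le u(1-u)$. For $h_0\in[m,m+1]$, this gives $dt\le2\ell^*dw/v_0$, where $\ell^*=\max_{|m'-m|\le2}\ell_{m'}$. Put $D_0=D(t_{h_0})$. Then
$$\kappa(u,t)\le\mathbb E_1(|D_0|-\gamma/2)_++\mathbb E_1(|D(t)-D_0|-\gamma/2)_+.$$
The last term is at most $\lambda/2$, by Lemma 2 and $(y-c)_+\le y^2/(4c)$. The integral over this region is thus at most
$$\frac{2\ell^*}{v_0}\Big(2\,\mathbb E_1D_0^2+\frac{\lambda v_0}2\Big)\le5\lambda\ell^*.\qquad∎$$

**Lemma 4.** *For every integer $n\ge0$, $\ \mathbb E\sum_{|m|\le n}\Delta_m^2\le C\log(n+2)$.*

*Proof.* Write $U_g=1-\bar F$ when $G_1=g$, and $U=U_{G_1}$. We first show that, for $0<\delta\le t$,
$$\mathbb E\,\frac{U(t)}{U(t-2\delta)}\le e^{-\delta t/2}.\tag{S8}$$
Fix $x$ and consider $(g,\zeta)\in\mathbb R^{d+1}$ with $\langle g,b\rangle+s\zeta>t$. Translate this point by $-\delta(b,s)/|(b,s)|$ to obtain $(g',\zeta')$. Then
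$$\langle g',b\rangle+s\zeta'>t-\delta,\qquad U_{g'}(t-\delta)\le U_g(t-2\delta).$$
The Gaussian density increases by a factor of at least $e^{\delta t-\delta^2/2}$. Hence
$$\mathbb E\,\frac{\mathbf 1_{a+sZ>t}}{U(t-2\delta)}\le e^{-\delta t/2}\,\mathbb E\,\frac{\mathbf 1_{a+sZ>t-\delta}}{U(t-\delta)}.$$
Integrating in $x$ proves (S8).

The sum in the lemma is the area of the set of pairs $(t,t')$ lying in a common interval $[t_m,t_{m+1}]$ with $|m|\le n$. By symmetry, consider only $|t'|\le t$. Such a pair satisfies $U(t)/U(t')\ge1/e$ and $U(t)\ge e^{-n-2}$. By (S8), the bound $\mathbb EU(t)\le e^{-t^2/2}$ and Markov's inequality, this has probability at most
$$\min\big\{e^{1-t(t-t')/4},\ e^{n+2-t^2/2}\big\}.$$
The integral over $t'\in[-t,t]$ is at most $C\min(t,1/t)$. For $t>2\sqrt{n+2}$, it is also at most $2te^{-t^2/4}$. Integration in $t$ finishes the proof. ∎

The last estimate needs a specific weight, which is large for points that often have an extreme rank in the projection:
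$$\omega_\xi(x)=\mathbb E\big(1-F(Y_x)\big)^{-1/2}.$$
This weight does not depend on $A$. Given $G$, the variable $F(Y_x)$ is uniform when $x\sim\xi$. Therefore $\int\omega_\xi\,d\xi=2$.

**Lemma 5.** *Take $\omega=\omega_\xi$. Let $p\ge1$, $0\le h\le h'$, $r=\sqrt{1+h}$ and $W=[t_h,t_{h'}]$. Then*
$$\mathbb E\sup_W\ell^p\le C_p\,r^{-p}\big(1+r\,\mathbb E|W|\big).$$

*Proof.* By (S4), we may assume that $r$ exceeds a large universal constant. Put $\eta=1/(256p)$.

*Step 1: separating the scales.* The integrand of $v$ is at most $Cs\,\omega^{-1/2}(1+|z|)^{-1}$ times that of $f$. Points with $\omega>r^2$, with $s\le1/r$, or with $|z|\ge\eta rs$ therefore contribute at most $C_p/r$ to $\ell$.

For $\sigma=2^j/r<1$ with $j\ge0$, let
$$S_\sigma=\{\omega\le r^2,\ \sigma<s\le2\sigma\},\qquad \delta=4\eta r\sigma^2,\qquad N(t,y)=\xi\big(S_\sigma\cap\{|a-t|\le y\}\big).$$
The points of $S_\sigma$ not yet accounted for satisfy $|a-t|\le\delta$, so they contribute at most $N(t,\delta)$ to $v(t)$. Also, $f(t)\ge N(t,4\delta)\varphi(4\delta/\sigma)/(2\sigma)$. With the convention $0/0=0$, it follows that
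$$\sup_W\ell\le\frac{C_p}r+C\sum_\sigma\sigma\,e^{128\eta^2r^2\sigma^2}R_\sigma,\qquad R_\sigma=\sup_{t\in W}\frac{N(t,\delta)}{N(t,4\delta)}\le1.\tag{S9}$$

*Step 2: perturbing the direction.* Fix $\sigma$. For $x\in S_\sigma$ in the support of $\xi|_{S_\sigma}$, define two functions of $G_1$:
$$\psi_x=\frac{\mathbf 1\{\operatorname{dist}(a(x),W)\le\delta\}}{N(a(x),3\delta)},\qquad \psi_x^+=\frac{\mathbf 1\{\operatorname{dist}(a(x),W)\le3\delta\}}{N(a(x),\delta)}.$$
The denominators are positive, and
$$R_\sigma\le\int_{S_\sigma}\psi_x\,d\xi,\qquad \int_{S_\sigma}\psi_x^+\,d\xi\le7+|W|/\delta.\tag{S10}$$
The first inequality holds because $|a(x)-t|\le\delta$ implies $N(a(x),3\delta)\le N(t,4\delta)$. For the second, cover the $3\delta$-neighborhood of $W$ by intervals of length $\delta$. Each interval contributes at most one.

All the $a(x)$ and both endpoints of $W$ are 1-Lipschitz in $G_1$. Thus $\psi_x(g)\le\psi_x^+(g')$ whenever $|g-g'|\le\delta$.

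*Step 3: isoperimetry.* On $\{Y_x>t_h\}$ we have $1-F(Y_x)\le1-F(t_h)$, and the last variable has mean at most $e^{-h}$. Hölder's inequality gives
$$\mathbb P(Y_x>t_h)\le\omega(x)^{2/3}e^{-h/3}\le r^{4/3}e^{(1-r^2)/3}.$$
On $\{\psi_x>0\}$, the conditional probability of $Y_x>t_h$ is at least $\Phi(-\delta/\sigma)\ge\Phi(-r/64)$. Since $r$ is large, we conclude that $\mathbb P(\psi_x>0)\le\Phi(-r/2)$.

For each $y\ge0$, the $\delta$-neighborhood of $\{\psi_x>y\}$ lies in $\{\psi_x^+>y\}$. As $\delta\le r/2$, isoperimetry yields $\mathbb P(\psi_x>y)\le e^{-\delta r/4}\,\mathbb P(\psi_x^+>y)$. Integrate in $y$ and $x$, and use (S10) and $\delta\ge4\eta/r$:
$$\mathbb ER_\sigma^p\le\mathbb ER_\sigma\le C_p\,e^{-\eta r^2\sigma^2}\big(1+r\,\mathbb E|W|\big).$$
Now take $L^p$ norms in (S9). Since $128\eta^2=\eta/(2p)$, the remaining sum is at most $r^{-1}\sum_j2^je^{-\eta4^j/(2p)}\le C_p/r$. ∎

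### B.5 Proof of Theorem 1

The first inequality in (4) is Proposition 1. For the second, we bound the right side of (S2).

**Bounded distributions.** We begin with a general estimate. Suppose that $\mu$ and $\nu$ both satisfy the assumptions of Section B.4, with the same $A,\varepsilon,\lambda$.

We have $\kappa(u,t)\le\min\{u,1-u,\bar F(t),1-\bar F(t)\}$ and $\mathbb E\min\{\bar F(t),1-\bar F(t)\}\le e^{-t^2/2}$. The part of $\mathcal B_{ii'}$ where $|\operatorname{logit}\bar F_{i'}(t')|>n$ is therefore at most
$$\iint\min\{e^{-n},e^{-t^2/2},e^{-t'^2/2}\}\,dt\,dt'\le Ce^{-n/2}.$$
The rest is at most $\mathbb E\sum_{|m|\le n}B_m^*\Delta_m'$, where $\Delta'_m$ refers to $\bar F_{i'}$. By (S5),
$$\mathcal B_{ii'}\le Ce^{-n/2}+C\lambda\sum_{l\in\mathbb Z}e^{-|l|}\sum_{|m|\le n}\mathbb E\big(\Delta_{m+l}^2+\ell_{m+l}^2+\Delta_m'^2\big).\tag{S11}$$

Now let $q=\infty$. Rescale so that $M_\infty=1/2$, and take $\varepsilon=1/k$. Proposition 2, applied to $\omega_\mu\mu+\omega_\nu\nu$, gives $V$ and $A$ for which both measures satisfy (S3) with $\lambda=4/k$. Lemma 5 with $p=2$ gives
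$$\mathbb E\ell_m^2\le C\big((1+|m|)^{-1}+\mathbb E\Delta_m^2\big).$$
By Lemma 4, the inner sum in (S11) is at most $C\log(n+|l|+2)$. Taking $n=\lceil2\log k\rceil$ yields $\mathcal B_{ii'}\le C\rho_\infty(k)$, and (S2) proves (4).

For later use, suppose instead that (S3) holds with $\omega\equiv1$ and $\lambda\le1$. Using Lemma 4 and $\ell\le C$ in (S11), with $n=\lceil2\log(1/\lambda)\rceil$, gives
$$\mathcal B_{ii'}\le C\lambda\log(e/\lambda).\tag{S12}$$

**Finite moments.** In the setting of Lemma 5, we claim that for $0<\tau\le1/2$,
$$\|B_m^*\|_{L^2}\le C_\tau\,\lambda^{1-\tau}e^{-\tau|m|}(1+|m|)^{-1/2}.\tag{S13}$$
Take $p=2/\tau$. The kernel in (S6) is locally integrable to the conjugate power of $p$. Hölder's inequality on unit intervals gives
$$B_m^*\le C_\tau\,\lambda^{1-\tau}e^{-\tau|m|}\sum_{m'}e^{-|m-m'|/2}\Big(\int_{m'}^{m'+1}\ell(t_h)^p\,dh\Big)^{1/p}.$$
By Lemma 5 with $h'=h$, the last factor has $L^2$ norm at most $C_p(1+|m'|)^{-1/2}$. This proves (S13).

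Let $2<q<\infty$. Rescale so that $M_q=1$, and take $\varepsilon=1/k$. Write $\mu=\sum_j\pi_j\mu_j$, where $\mu_0$ is $\mu$ conditioned on $\{|x|\le1\}$ and $\mu_j$ is $\mu$ conditioned on $\{2^{j-1}<|x|\le2^j\}$. Shells of mass zero are omitted. We have $\pi_j\le2^{-(j-1)q}$. Decompose $\nu$ in the same way.

Apply Proposition 2 to
$$\sum_j2^{-j(q-2)/2}\big(\omega_{\mu_j}\mu_j+\omega_{\nu_j}\nu_j\big),$$
which has mass at most $C_q$ and a finite logarithmic moment. We obtain a single pair $(V,A)$ for which shell $j$ satisfies (S3) with $\lambda_j=C_q2^{j(q-2)/2}/k\ge1/k$.

Dividing $x$ and $\varepsilon$ by $2^{j+1}$ leaves $\hat x$ and the weight unchanged. Thus (S13) applies to the function $B^{(j)}$ associated with $\mu_j$, with an extra factor $2^{j+1}$. Use $\tau=1/(2q)$ for $|m|\le\log k$ and $\tau=1/2$ otherwise. Both resulting sums are dominated by their terms near $|m|=\log k$, so
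$$\sum_me^{|m|/q}\,\|B_m^{(j)*}\|_{L^2}\le C_q\,2^j\,k\lambda_j\,\rho_q(k).\tag{S14}$$

Let $\bar F^{(j)}$ be the conditional distribution function of shell $j$. For $u\in(0,1)$, put $u_j=\bar F^{(j)}(\bar F_1^{-1}(u))$. Then $u=\sum_j\pi_ju_j$, and for each $t$ the differences $\bar F^{(j)}(t)-u_j$ all have the same sign. The triangle inequality gives
$$B_1(u)\le\sum_j\pi_jB^{(j)}(u_j).$$

If $\operatorname{logit}u_j\in[m,m+1]$, then $\min(u,1-u)\ge\pi_je^{-|m|}/6$. Let $L=(\int|t|^q\,d\bar F_{i'})^{1/q}$, so that $\|L\|_{L^2}\le\|L\|_{L^q}\le C_q$. By Markov's inequality, the set of $t'$ for which $u=\bar F_{i'}(t')$ satisfies this lower bound has length at most $2L(6e^{|m|}/\pi_j)^{1/q}$. Cauchy–Schwarz and (S14) now give
$$\mathcal B_{1i'}\le C_q\sum_j\pi_j^{1-1/q}\,2^j\,k\lambda_j\,\rho_q(k)\le C_q\,\rho_q(k)\sum_j2^{-j(q-2)/2}.$$
The same bound holds for $\mathcal B_{2i'}$. Since $\varepsilon\le C_q\rho_q(k)$, inequality (S2) completes the proof. ∎

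### B.6 Proof of Theorem 2

Let $n=Kk$, where $K$ is a large universal integer, and assume $d\ge2n$. For $q>2$, take $\mu$ uniform on $e_1,\dots,e_n$. We use (S1) with $F_1=\mu_G$, $F_2=\nu_G$ and $\mathcal F=\sigma(P_VG)$. Its left side is then $\mathcal E=d(\mathbf{SW}_2^2-\widehat{\mathbf{SW}}_V^2)$.

Put $\sigma(t)=(\Phi(-t)/n)^{1/2}$, and define $T$ by $\Phi(-T)=1/n$, so that $T\asymp\sqrt{\log n}$. For $0\le t\le T$, the binomial variable $nF_1(t)$ has variance at least $n\Phi(-t)/2\ge1/2$. Its fourth central moment is therefore at most five times its squared variance. By Hölder's inequality,
$$\mathbb E|F_1(t)-\Phi(t)|\ge\sigma(t)/\sqrt{10}\ge0.3\,\sigma(t).\tag{S15}$$

Let $c_l$ be the Hermite coefficients of $\mathbf 1_{(-\infty,t]}$, so that $|c_1|=\varphi(t)$. Suppose $\dim V\le2k$. Mehler's formula and $\sum_{i,i'}\langle e_i,P_Ve_{i'}\rangle^2\le2k$ give
$$\mathrm{Var}\,\bar F_1(t)=\sum_{l\ge1}\frac{c_l^2}{n^2}\sum_{i,i'\le n}\langle e_i,P_Ve_{i'}\rangle^l\le\frac{\varphi(t)^2}n+\frac{2k}{n^2}\Phi(-t).$$
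As $\varphi(t)^2/\Phi(-t)\to0$, we can fix universal $T_0\ge2$ and $K$ such that $T\ge T_0^2$ and
$$\mathbb E|\bar F_1(t)-\Phi(t)|\le\sigma(t)/20\qquad(t\ge T_0).\tag{S16}$$

**The case $q=\infty$.** Let $\nu$ be uniform on $e_{n+1},\dots,e_{2n}$. Then $F_2$ is independent of $F_1$, and $\bar F_2$ also satisfies (S16).

Take $T_0\le t\le T$ and $0\le t'-t\le\sigma(t)/(20\varphi(t))$, so that $|\Phi(t')-\Phi(t)|\le\sigma(t)/20$. Jensen's inequality and (S15) give $\mathbb E|F_1(t)-F_2(t')|\ge\sigma(t)/4$. By (S16), $\mathbb E|\bar F_1(t)-\bar F_2(t')|\le3\sigma(t)/20$. Hence
$$\mathcal E\ge\frac1{200n}\int_{T_0}^T\frac{\Phi(-t)}{\varphi(t)}\,dt\ge\frac{c\log(T/T_0)}n\ge c\,\rho_\infty(k).$$

**The case $2<q<\infty$.** Put $L=(n/2)^{1/q}$. Let $\nu$ give mass $1/n$ to each of $\pm Le_{n+1}$ and the remaining mass to $0$. By Proposition 1, adding $e_{n+1}$ to $V$ can only decrease $\mathcal E$. After this addition, $\bar F_2=F_2$, and $F_2$ is independent of $(F_1,\bar F_1)$.

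For $0\le t'<L|\langle G,e_{n+1}\rangle|$, we have $F_2(t')=u:=1-1/n$. The integrand of (S1) remains nonnegative after conditioning on $F_2$, so
$$\mathcal E\ge L\,\mathbb E|Z|\int\big(\mathbb E|F_1(t)-u|-\mathbb E|\bar F_1(t)-u|\big)\,dt.$$
The condition $1\le n\Phi(-t)\le21/20$ defines a subinterval of $[T_0,T]$ of length at least $c/T$. On this interval, (S15) and (S16) bound the integrand below by $0.15/n$. Thus $\mathcal E\ge cL/(nT)\ge c\rho_q(k)$.

**The case $q=2$.** For $L>1$, let $\mu$ give mass $1/(2nL^{2j})$ to each of $\pm L^je_j$, $1\le j\le n$, and the remaining mass to $0$. Define $\nu$ likewise with $e_{n+j}$.

For almost every $g$ and all large $L$, both $L^j|g_j|$ and $L^j|g_{n+j}|$ increase with $j$. The monotone coupling then has cost $n^{-1}\sum_j(|g_j|-|g_{n+j}|)^2$. Its mean is $2-4/\pi$, so Fatou's lemma gives $d\,\mathbf{SW}_2^2\ge0.7$ for large $L$.

On the other hand, $\mu_G^{\{0\}}=\nu_G^{\{0\}}$. For $\xi\in\{\mu,\nu\}$, coupling $\langle G,P_Vx\rangle+|P_V^\perp x|Z$ with $|x|Z$ gives
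$$\mathbb E\mathbf W_2^2(\xi_G^V,\xi_G^{\{0\}})\le2\int|P_Vx|^2d\xi\le2k/n.$$
Hence $d\,\widehat{\mathbf{SW}}_V^2\le8/K$, and $\mathcal E\ge1/2$ for $K\ge40$. ∎

### B.7 Proof of Theorem 3

By the triangle inequality, it suffices to show that $\mathbb E\mathbf W_2^2(\xi_G,\xi_G^V)\le Cd\,\Upsilon_V(\xi)$. Fix admissible $R,\lambda,\xi'$. By convexity, we may transport $\xi'$ and $\xi-\xi'$ separately.

Coupling $\langle G,x\rangle$ with $\langle G,P_Vx\rangle+|y|Z$ transports the second part at expected cost $2\int|y|^2d(\xi-\xi')$.

If $\xi'$ has mass $\pi>0$, then $\xi'/\pi$ satisfies (S3) for every $\varepsilon$, with $A=P_V^\perp$, $\omega\equiv1$ and constant $\lambda'=\min(1,\lambda/\pi)$. Rescale, apply Lemma 1 and (S12), and let $\varepsilon\to0$. The expected cost of this part is at most
$$C\pi R^2\lambda'\log(e/\lambda')\le CR^2\lambda\log(e/\lambda).$$
This proves the stated bound.

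To recover (2), take $V=\{0\}$ and assume $\mathtt m_2>0$, the other case being trivial. Let $\xi'$ be the restriction of $\xi$ to $\{\mathtt m_2/2\le|x|^2\le2\mathtt m_2\}$. Since $\beta_2$ is the Frobenius norm of $\int xx^\top d\xi$, we may take $\lambda=\min(1,2\beta_2/\mathtt m_2)$. Outside the shell, $|x|^2\le2\big||x|^2-\mathtt m_2\big|$. As $\lambda\log(e/\lambda)\le C\lambda^{4/5}$, we obtain $\Upsilon_{\{0\}}\le C\,\Xi_d$.

Finally, $\mathbb E(|X|-\mathtt m_2^{1/2})^2\le\alpha$ implies
$$\widehat{\mathbf{SW}}_{\{0\}}-\mathbf D\le(\alpha(\mu)/d)^{1/2}+(\alpha(\nu)/d)^{1/2},$$
and (2) follows. ∎

### B.8 Proofs of the corollaries

*Proof of Corollary 1.* Let $T=(T_1,\dots,T_d)$ and $m=d\,\mathbb ET_1^2$. If $m=0$, then $\Upsilon_V=0$, so assume $m>0$. Summability of the covariances gives $\mathbb ETT^\top\preceq C'I$ and $\mathrm{Var}\,|T|^2\le C'd$.

Let $\xi'$ be the law of $S+\zeta T$ restricted to the event $\{|T|^2\le2m,\ |P_V^\perp T|^2\ge m/4\}$. We may take $R^2=C'd$ and $\lambda=\min(1,C'/d)$. Outside this event,
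$$|P_V^\perp T|^2\le|P_VT|^2+2(|T|^2-m)^2/m.$$
The right side has mean at most $C'(\dim V+1)$. Thus $d\,\Upsilon_V\le C'(\dim V+\log d)$, and Theorem 3 applies. ∎

*Proof of Corollary 2.* Rescale so that $R=1/2$, and set $\varepsilon=\lambda=c\delta/\log(1/\delta)$ with $c$ small. Start from $V=\{0\}$. With $y=P_V^\perp x$, apply Frequent Directions with $\eta=\lambda/4$ to
$$H=\int\frac{yy^\top}{|y|^2+\varepsilon^2}\,d(\mu+\nu),$$
whose trace is at most $2$. If $\|\tilde H\|_{\mathrm{op}}\le\lambda/2$, stop. Otherwise, add to $V$ a top unit eigenvector $w$ of $\tilde H$, which lies in $V^\perp$, and repeat.

Each addition decreases $\int\log(1+|y|^2/\varepsilon^2)\,d(\mu+\nu)$ by at least $w^\top Hw\ge\lambda/2$. The procedure therefore stops at a dimension $k\le C\delta^{-1}\log^2(1/\delta)$, after at most $nd\,\delta^{-C}$ operations. At that point $H\preceq\lambda I$. By (S2) and (S12), $d(\mathbf{SW}_2^2-\widehat{\mathbf{SW}}_V^2)\le\delta/8$.

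It remains to evaluate (3). Replace $Z$ and each of the $k$ coordinates of $P_VG$ by a symmetric rounding that takes at most $\delta^{-C}$ values and has $L^2$ error at most $c\delta$. These errors are independent and centered, so $\langle G,P_Vx\rangle+|y|Z$ changes by at most $c\delta$ in $L^2$. Round the resulting atoms to multiples of $c\delta$.

By the triangle inequality, these steps change $\sqrt d\,\widehat{\mathbf{SW}}_V\le1$ by at most $4c\delta$. For small $c$, its square changes by at most $\delta/8$. At each of the at most $\delta^{-Ck}$ quadrature nodes, the two histograms and their monotone coupling take at most $n\delta^{-C}$ operations. This gives the stated accuracy and cost. ∎
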